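# Talagrand's Inequality for High Dimensional Time Series and Its Sharp Dependence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of regularized estimation with independent data relies on Talagrand's inequality, which concentrates a supremum around its own mean at no cost in dimension. Its existing substitutes under the functional dependence measure all involve the dimension or an entropy. In this article, we prove a dimension free inequality for time series with $q>2$ moments and dependence decaying with polynomial exponent $\alpha$. It involves only the true expected supremum, the largest long-run variance and the dependence adjusted norm. It has the same form as for independent data when $2\alpha^2/(2\alpha+1)>1/2-1/q$, and this form is false when the inequality is reversed. The threshold is strictly larger than the scalar threshold $\alpha=1/2-1/q$. Above it, we also lower the factor $(\log p)^{3/2}$ in the high dimensional Nagaev inequality to the optimal $(\log p)^{1-1/q}$. We apply the results to the Lasso for generalized linear models.

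*Keywords:* concentration inequality, empirical process, functional dependence measure, generalized linear model, heavy tails.

## 1. Introduction

The accuracy of a high dimensional estimator is usually governed by a supremum of sample averages. For the Lasso in a generalized linear model (GLM), this is the largest coordinate of the score, or the largest deviation of the empirical risk over an $\ell_1$ ball [21]. In finance, economics and neuroscience, the terms of these averages are serially dependent and often have only a few moments.

For independent data, such suprema are controlled by the inequality of Talagrand [20], sharpened in [3, 15]. Let $X_i\in\mathbb R^p$ be i.i.d. and centered, let $Z=|X_1+\dots+X_n|_\infty$, and let $\sigma^2=\max_j\mathrm{Var}(X_{1j})$. The heavy-tailed version [2, 6] states that, for $q>2$ and $0<\eta\le1$,
$$
\mathbb P\big(|Z-\mathbb EZ|>\eta\,\mathbb EZ+t\big)\le 2\exp\Big(-\frac{t^2}{3n\sigma^2}\Big)+\frac{C_{q,\eta}\,n\,\mathbb E|X_1|_\infty^q}{t^q}.\tag{1}
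$$
The dimension does not appear. Hence (1) covers infinite classes, and it benefits automatically from any correlation between coordinates that makes $\mathbb EZ$ small.

Less is known for time series. [19] treated uniformly mixing sequences, and [1] treated Markov chains by regeneration. Under the functional dependence measure of [22], [13, 24] proved scalar Nagaev inequalities, which have the i.i.d. form when $\alpha>1/2-1/q$. For such $\alpha$, Zhang and Wu [25] and Han, Tsay and Wu [10, Theorem A.1] showed that
$$
\mathbb P(Z\ge t)\le C\exp\Big(-\frac{t^2}{CnV^2}\Big)+\frac{Cn\ell^{q/2}W^q}{t^q}\quad\text{for } t\ge C\big(V\sqrt{n\ell}+Wn^{1/q}\ell^{3/2}\big).\tag{2}
$$
Here $\ell=1\vee\log p$, and $V$ and $W$ are the coordinatewise and the uniform dependence adjusted norms. [10] observed that the i.i.d. theory of GLMs rests on inequalities such as (1), which were not available for their processes, and used (2) as a replacement. For linear processes see [5, 12], and for entropy bounds see [16]. To our knowledge, no analogue of (1) has been proved under the functional dependence measure.

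This paper has three aims: (i) to prove (1) for time series, with $\sigma^2$ the largest long-run variance; (ii) to determine how much dependence (1) tolerates; (iii) to obtain the optimal power of $\log p$ in the bound for $\mathbb EZ$. The answer to (ii) is not the scalar threshold. A supremum can select the coordinate whose volatility has been raised by the remote past, and this produces a new phase transition.

The main difficulty is to retain the true mean. The usual method replaces the series by independent blocks. In an arbitrary dimension, we have no bound in terms of $\mathbb EZ$ on the expected norm of the replacement error. We instead build two auxiliary copies of the innovations, so close to each other that their replacement errors nearly cancel. Any fluctuation of $Z$ that the variance does not explain then appears in the difference of the two auxiliary sums, whose expected norm is at most $2\mathbb EZ$. Building couplings sequentially in this way goes back to Marton [14].

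Section 2 describes the framework, and Section 3 states the inequalities and their sharpness. Section 4 treats GLMs, and Section 5 lists what remains open. All proofs are in the Appendix.

### 1.1. Notation

We write $|v|_r$ for the $\ell_r$ norm of a vector, $|B|$ for the cardinality of a set, and $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. Put $q'=q/(q-1)$, $a_+=a\vee0$ and $\ell=1\vee\log p$. Truncation at level $U$ is denoted by $[a]_U=\mathrm{sgn}(a)(|a|\wedge U)$. The constants $c,C$ depend only on the exponents $q,\alpha,\kappa$ introduced below, and $C_\eta$ may also depend on $\eta$. They may change between occurrences.

## 2. The Model

### 2.1. High dimensional time series

Let $\varepsilon_i$, $i\in\mathbb Z$, be i.i.d. random elements of a Polish space, and let $\mathcal F_i=\sigma(\varepsilon_k:k\le i)$. We consider
$$
X_i=g(\dots,\varepsilon_{i-1},\varepsilon_i)\in\mathbb R^p,\qquad \mathbb EX_i=0,\qquad S_n=X_1+\dots+X_n.\tag{3}
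$$
A subscript $\{k\}$ means that $\varepsilon_k$ has been replaced by an independent copy $\varepsilon_k'$. As in [10, 25], define
$$
\omega_i=\big\||X_i-X_{i,\{0\}}|_\infty\big\|_q,\qquad\Omega_m=\sum_{i\ge m}\omega_i,\qquad W=\||X_\cdot|_\infty\|_{q,\alpha}=\sup_{m\ge0}(m+1)^\alpha\Omega_m .
$$
For a single coordinate, this norm is written $\|X_{\cdot j}\|_{q,\alpha}$. Our bounds also involve
$$
\mu=\mathbb E|S_n|_\infty,\qquad\sigma^2=\max_j\sum_{k\in\mathbb Z}\mathrm{Cov}(X_{0j},X_{kj}).
$$
One always has $\sigma\le V:=\max_j\|X_{\cdot j}\|_{2,\alpha}\le W$.

### 2.2. Assumptions

**Assumption 1.** $W<\infty$ for some $q>2$ and $\alpha>0$.

**Assumption 2.** The exponent $\kappa\in[1/q,1/2)$ satisfies $\kappa>1/2-\gamma$, where
$$
\gamma=\frac{2\alpha^2}{2\alpha+1}.
$$

Such a $\kappa$ exists for every $\alpha>0$. The i.i.d. value $\kappa=1/q$ is allowed exactly when
$$
\alpha>\alpha_*(q):=\frac{h+\sqrt{h^2+2h}}2,\qquad h=\frac12-\frac1q .
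$$
For example, $\alpha_*(4)=1/2$, while the scalar threshold is $1/4$. For all $q$ we have $\alpha_*(q)<(1+\sqrt5)/4<0.81$.

## 3. Concentration Inequalities

### 3.1. Deviation from the mean

Let $\mathcal L$ be the class of convex functions on $\mathbb R^p$ that are 1-Lipschitz with respect to $|\cdot|_\infty$. It contains the norm itself and every penalized maximum $v\mapsto\max_j(v_j-a_j)$.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold. Let $Z=\Psi(S_n)$ with $\Psi\in\mathcal L$, and put $b=Wn^\kappa$. Then*
$$
\mathrm{Var}(Z)\le C\,(n\sigma^2+b\mu+b^2),\tag{4}
$$
*and for all $t>0$ and $0<\eta\le1$,*
$$
\mathbb P\big(|Z-\mathbb EZ|>\eta\mu+t\big)\le2\exp\Big(-\frac{t^2}{Cn\sigma^2}\Big)+C_\eta\frac{b^q}{t^q}.\tag{5}
$$
*In particular, if $\alpha>\alpha_*(q)$, we may take $b^q=nW^q$.*

For $Z=|S_n|_\infty$ and $\alpha>\alpha_*(q)$, inequality (5) is (1) up to constants, with no factor of $\log n$ or $\log p$.

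**Remark 3.1.** By monotone convergence in $p$, the theorem holds for $Z=\sup_j|S_{nj}|$ over a countable index set. It therefore covers separable empirical processes and norms in any separable Banach space.

The condition on $\alpha$ cannot be relaxed to the scalar one.

**Theorem 3.2.** *Let $q>2$, $\alpha>0$ and $0<\kappa<1/2-\gamma$. For each $n$ there is a process (3), with $W\le C$ and $n\sigma^2\le nV^2\le C$, such that for every $A\ge1$,*
$$
\liminf_{n\to\infty}\mathbb P\big(|S_n|_\infty>A\mu+n^{1/2-\gamma}\big)>0 .
$$

At $t=n^{1/2-\gamma}$, the right side of (5) tends to zero for these processes. Thus the i.i.d. form (1) fails for every $\alpha<\alpha_*(q)$. It still fails if $\eta$ is an arbitrarily large constant and $\sigma$ is replaced by $V$.

### 3.2. The size of the mean

**Theorem 3.3.** *Under Assumptions 1 and 2,*
$$
\mu\le C\big(\sigma\sqrt{n\ell}+Wn^\kappa\ell^{1-1/q}\big).\tag{6}
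$$

Combining (5) and (6) gives the following.

**Corollary 3.1.** *Suppose Assumption 1 holds with $\alpha>\alpha_*(q)$. For $t\ge C(\sigma\sqrt{n\ell}+Wn^{1/q}\ell^{1-1/q})$,*
$$
\mathbb P(|S_n|_\infty>t)\le2\exp\Big(-\frac{t^2}{Cn\sigma^2}\Big)+\frac{CnW^q}{t^q}.
$$

Compared with (2), the long-run variance replaces $V^2$, the factor $\ell^{q/2}$ disappears, and $\ell^{3/2}$ becomes $\ell^{1-1/q}$.

**Remark 3.2.** With $\kappa=1/q$, (6) is the bound known for independent vectors [11]; see also [4]. The exponent $1-1/q$ is optimal. To see this, let the $X_{ij}$ be independent, equal to $\pm1$ with probability $a/2$ each and to zero otherwise, and take $p=\lceil(2/a)^n\rceil$. Then $\mu\ge n/2$ and $W\le2$, while $\sigma\sqrt{n\ell}\sim n\sqrt{a\log(2/a)}$. For small fixed $a$, the second term of (6) must therefore be of order $n$.

## 4. Generalized Linear Models

Let the centered covariates $X_i$ and the responses $Y_i$ be causal functions of the same innovations. Assume $\mathbb E(Y_i|X_i)=r'(X_i^\top\beta^*)$, where $0\le r''\le M_2$ and $\beta^*$ has support $S$. The Lasso estimator $\hat\beta$ minimizes $\mathcal R_n(\beta)+\lambda|\beta|_1$, where
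$$
\mathcal R_n(\beta)=\frac1n\sum_{i=1}^n\{r(X_i^\top\beta)-Y_iX_i^\top\beta\}.
$$
Let $D_{\mathcal R}=(\hat\beta-\beta^*)^\top\{\nabla\mathcal R_n(\hat\beta)-\nabla\mathcal R_n(\beta^*)\}$. With $W_X=\||X_\cdot|_\infty\|_{2q,\alpha}$ and $W_Y=\|Y_\cdot\|_{2q,\alpha}$, put
$$
W(\varrho)=2W_X\{W_Y+M_2(|\beta^*|_1+\varrho)W_X\}.
$$

**Corollary 4.1.** *Suppose $W_X$ and $W_Y$ are finite, with $q>2$ and $\alpha>\alpha_*(q)$.*

*(i) The localized empirical process*
$$
Z_\varrho=n\sup_{|\beta-\beta^*|_1\le\varrho}\big|(\mathcal R_n-\mathbb E\mathcal R_n)(\beta)-(\mathcal R_n-\mathbb E\mathcal R_n)(\beta^*)\big|
$$
*satisfies (4) and (5), with $\mu=\mathbb EZ_\varrho$, $b=\varrho W(\varrho)n^{1/q}$, and $\sigma^2$ the supremum of the long-run variances of its summands.*

*(ii) Let $\sigma_U^2$ be the largest long-run variance of a coordinate of $U_i=\{r'(X_i^\top\beta^*)-Y_i\}X_i$. Then*
$$
\lambda_0:=\mathbb E|\nabla\mathcal R_n(\beta^*)|_\infty\le C\sigma_U(\ell/n)^{1/2}+CW(0)(\ell/n)^{1-1/q}.
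$$
*Let $0<\vartheta<1$ and $0<\eta\le1$, and let $\lambda>0$ satisfy*
$$
\lambda\ge2(1+\eta)\lambda_0+C\sigma_U\sqrt{\log(4/\vartheta)/n}+C_\eta W(0)\,n^{1/q-1}\vartheta^{-1/q}.
$$
*Then, with probability at least $1-\vartheta$, the error $\hat\Delta=\hat\beta-\beta^*$ satisfies*
$$
|\hat\Delta_{S^c}|_1\le3|\hat\Delta_S|_1,\qquad D_{\mathcal R}\le\tfrac32\lambda\,\big(|\hat\Delta_S|_1\wedge|\beta^*|_1\big).
$$

Part (i) supplies the concentration step for which [21] uses Bousquet's inequality. Part (ii) shows that the dimension enters the penalty only through the actual expected score.

**Remark 4.1.** Under restricted strong convexity, part (ii) gives the usual $\ell_2$ error of order $\sqrt{|S|}\,\lambda$; see [10, Lemma D.1]. We do not revisit the verification of that condition. For comparison, the penalty in [10, Theorem 3.1] contains $(\log p)^{3/2}$, and that theorem assumes a decay exponent above 8 for the covariates.

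## 5. Discussion

We have shown that the heavy-tailed form of Talagrand's inequality survives temporal dependence when $\alpha>\alpha_*(q)$ and fails when $\alpha<\alpha_*(q)$. For every $\alpha>0$, the infimum of the exponents $\kappa\ge1/q$ for which (5) holds is $\max(1/q,1/2-\gamma)$.

Three questions remain open. We do not settle the boundary case $\alpha=\alpha_*(q)$. The constant in the Gaussian term of (5) is not optimized, whereas [6] obtain any constant above 2 for independent data. Finally, for $1/2-1/q<\alpha\le\alpha_*(q)$ and small $\log p$, inequality (2) can be stronger than ours, and the optimal power of $\log p$ in that range is not determined here.

## Appendix A: Auxiliary Results

For vectors, we abbreviate $|\cdot|_\infty$ to $|\cdot|$. Write $\mathbb E_k=\mathbb E(\cdot|\mathcal F_k)$ and $\mathcal P_k=\mathbb E_k-\mathbb E_{k-1}$. A *block* is an integer interval $B=(B^-,B^+]\subset(0,n]$. Its innovations are denoted by $\varepsilon_B$, and we put $\Delta_B=\mathbb E_{B^+}Z-\mathbb E_{B^-}Z$.

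### A.1. Reductions and standard facts

For Theorems 3.1 and 3.3 we rescale so that $\Omega_m\le(m+1)^{-\alpha}$ and $b=n^\kappa$. Lowering $\alpha$ if necessary, we assume $1/2-\kappa<\gamma<1/2$. Put
$$
e_m=m^{1/2-\gamma},\qquad \delta=\kappa+\gamma-1/2>0,\qquad J=\lfloor\log_2n\rfloor+1 .
$$
Since $\gamma<\alpha$ and $\kappa\ge1/q$, for $1\le m\le n$ we have
$$
\sum_{l\ge1}(\Omega_l-\Omega_{l+m})^2\le\sum_{l=1}^m\Omega_l^2\le Ce_m^2,\qquad(n/m)^{1/q}e_m\le b\,m^{-\delta}.\tag{7}
$$

We may also assume that $\varepsilon_i$ takes finitely many values and that $X_i$ depends on finitely many innovations. Indeed, let $\pi_N$ be increasing finite partitions that generate the Borel sets. Replace $X_i$ by its conditional expectation given $\pi_N(\varepsilon_{i-N}),\dots,\pi_N(\varepsilon_i)$. By Jensen's inequality, no $\omega_i$ increases. As $N\to\infty$, the approximations converge in $L^q$. Their long-run variances converge too, because the lag $k$ covariances are dominated by the summable sequence $\sum_i\omega_i\omega_{i+|k|}$. So (4)–(6) pass to the limit. We therefore work on a finite probability space, where no measurability question arises.

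We use four standard facts.

**(F1)** Real martingale differences satisfy $\|\sum D_k\|_q^2\le(q-1)\sum\|D_k\|_q^2$ [18]. In $\mathbb R^d$ they satisfy $\||\sum D_k|\|_q^2\le C\log(2d)\sum\||D_k|\|_q^2$. This follows from [17, Theorem 4.1], applied in $\ell_s$ with $s=2\vee\log d$.

**(F2)** We have $\mathcal P_k\xi=\mathbb E_k(\xi-\xi_{\{k\}})$. Hence $\||X_0|\|_q\le1$ and $\||\mathcal P_kS_n|\|_q\le1$. With (F1) and (7), for fixed $\Psi\in\mathcal L$,
$$
\|\mathbb E_0\Psi(S_n)-\mathbb E\Psi(S_n)\|_q\le Cb,\qquad\||\mathbb E_0S_n|\|_q\le Cb\sqrt\ell .\tag{8}
$$

**(F3)** Each coordinate can be written as $S_{mj}=M+R$, with $\|M\|_2\le\sigma\sqrt m$ and $\|R\|_q\le Ce_m$. This is the martingale approximation of [9, 23]. Take $M=\sum_{k=1}^m\sum_{i\ge k}\mathcal P_kX_{ij}$, whose differences have the long-run variance. The norm $\|\mathcal P_kR\|_q$ is at most $\Omega_{m+1-k}$ for $1\le k\le m$, and at most $\Omega_{1-k}-\Omega_{m+1-k}$ for $k\le0$. Now apply (F1) and (7).

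**(F4)** By [24, Theorem 2], the partial sums of a centered real process with $(q,a)$ dependence adjusted norm at most one, $a\ne1/2-1/q$, satisfy
$$
\mathbb P(|S_m|>t)\le Cm^{1\vee(q/2-aq)}t^{-q}+Ce^{-t^2/(Cm)}.
$$
Apply this to $|X_i|-\mathbb E|X_i|$, with some $a\in(1/2-\kappa,\alpha]$. It gives
$$
\mathbb P\Big(\sum_{i=1}^m|X_i|>t\Big)\le Cm^{\kappa q}t^{-q},\qquad t\ge2m.\tag{9}
$$

### A.2. The effect of one block

Fix a block $B$ of length $m$. Write the innovations before, in and after $B$ as $(x,y,z)$, and let $P$ be the law of $y$. Put
$$
T(y)=\mathbb E\Big(\sum_{i\in B}X_i\,\Big|\,\varepsilon_B=y\Big).
$$
Let $V_i=X_i-\mathbb E(X_i|\varepsilon_B)$ for $i\in B$, and $V_i=X_i$ for $i>B^+$. Define the pseudometric
$$
d_x(y,y')=\sum_{B^-<i\le n}\mathbb E_z|V_i(x,y,z)-V_i(x,y',z)|,
$$
where $\mathbb E_z$ integrates over $z$. Since $S_n=S_{B^-}+T+\sum_{B^-<i\le n}V_i$,
$$
\mathbb E_z\big|S_n(x,y,z)-S_n(x,y',z)-T(y)+T(y')\big|\le d_x(y,y').\tag{10}
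$$
Call $Z$ *$a$-admissible* if $Z=\Psi(S_n)$, where $\Psi\in\mathcal L$ may depend on $(\varepsilon_k)_{k\le a}$.

**Lemma A.1.** *There is a function $\rho_B(x)$ with $\|\rho_B\|_q\le Ce_m$ such that the following hold.*

*(i) If $f(y)$ is 1-Lipschitz for $d_x+d_{\hat x}$, then $\|f-\int f\,dP\|_{L^q(P)}\le\rho_B(x)+\rho_B(\hat x)$.*

*(ii) If $Z$ is $B^-$-admissible, then $|\Delta_B|\le\xi_B+\zeta_B$. Here $\|\zeta_B\|_q\le Ce_m$, and $\xi_B$ is a function of $\varepsilon_B$ with $\mathbb P(\xi_B>t)\le Cm^{\kappa q}t^{-q}$ for $t\ge8m$.*

*(iii) If $Z=S_{nj}$, then $(\mathbb E_{B^-}\Delta_B^2)^{1/2}\le\sigma\sqrt m+\bar\rho_B$, where $\bar\rho_B=2\rho_B+Ce_m$ does not depend on $j$.*

**Proof.** (i) Shift time so that $B=(0,m]$. Let $s_j=\lfloor j^{2\alpha+1}\rfloor\wedge m$ and $I_j=(s_{j-1},s_j]$. At most $2m^{1/(2\alpha+1)}$ of these intervals are nonempty. We have $|I_j|\le Cj^{2\alpha}$, and $|I_j|\ge j^{2\alpha}/2$ whenever $s_j<m$.

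Fix $j$. Let $N_x(y)=\sum_{i\in I_j\cup I_{j+1}}|V_i(x,y)|$, and let $d_x'$ be the part of $d_x$ with $i>s_{j+1}$. Put $N=N_x+N_{\hat x}$ and $d'=d'_x+d'_{\hat x}$. If $y$ and $y'$ differ only on $I_j$, causality gives
$$
|f(y)-f(y')|\le N(y)+N(y')+d'(y,y').
$$
Define $\tilde f(y)=\min_{y'}\{f(y')+N(y')+d'(y,y')\}$, where $y'$ agrees with $y$ off $I_j$. Then $|\tilde f-f|\le N$, and $\tilde f$ is 1-Lipschitz for $d'$ in the coordinates of $I_j$.

Let $\mathbb E^{I_j}$ integrate out these coordinates. Applying (F1) to $\tilde f$, with $x$ and $\hat x$ fixed, gives $\|f-\mathbb E^{I_j}f\|_q\le r_j(x)+r_j(\hat x)$, where
$$
r_j(x)=2\|N_x\|_q+\Big\{(q-1)\sum_{k\in I_j}\|d'_x(y,y_{\{k\}})\|_q^2\Big\}^{1/2}.
$$
The martingale difference of $f$ over $I_j$ is a conditional expectation of $f-\mathbb E^{I_j}f$. So (F1) gives (i) with $\rho_B^2=(q-1)\sum_jr_j^2$.

It remains to integrate over $x$. For $i\in B$, telescoping $\mathbb E(X_i|\varepsilon_k,\dots,\varepsilon_i)$ over $k\le1$ shows that $\||V_i|\|_q\le\Omega_i$. Hence the full $L^q$ norm of $N_x$ is at most
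$$
Cj^{2\alpha}j^{-\alpha(2\alpha+1)}=Cj^{\alpha-2\alpha^2}.
$$
The full $L^q$ norm of $d'_x(y,y_{\{k\}})$ is at most $2\Omega_{s_{j+1}+1-k}$. This is at most $Cj^{-2\alpha^2}$ if $s_{j+1}<m$, and it equals $2\Omega_{m+1-k}$ otherwise. Minkowski's inequality in $L^{q/2}$ now yields
$$
\|\rho_B\|_q^2\le C\sum_{j\le2m^{1/(2\alpha+1)}}j^{2\alpha-4\alpha^2}+C\sum_{l=1}^m\Omega_l^2\le Ce_m^2,
$$
because $1+2\alpha-4\alpha^2=(2\alpha+1)(1-2\gamma)>0$.

(ii) Let $h(y)=\mathbb E_zZ$, so that $\Delta_B=h-\int h\,dP$. By (10), the function
$$
f(y)=\min_{y'}\{h(y')+|T(y')|+d_x(y,y')\}
$$
satisfies $|f-h|\le|T|$, and it is 1-Lipschitz for $d_x$. Take $\zeta_B=|f-\int f\,dP|$, which is controlled by (i), and $\xi_B=|T|+\mathbb E|T|$. We have $\mathbb E|T|\le m$. For $t\ge8m$, Jensen's inequality and (9) give
$$
\mathbb P(\xi_B>t)\le\mathbb P(|T|>t/2)\le\frac4t\,\mathbb E\Big(\sum_{i\in B}|X_i|-\frac t4\Big)_+\le Cm^{\kappa q}t^{-q}.
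$$

(iii) By (10), $h-T_j$ is 1-Lipschitz for $d_x$. Apply (i) to this function and (F3) to $T_j$. □

Consider at most $2n/m$ blocks, each of length at most $m\le n$. By (ii) and (7),
$$
\sum_B\mathbb P(\xi_B>t)\le C(b/t)^q\quad(t\ge8m),\qquad\sum_B\mathbb E\zeta_B^q\le C(bm^{-\delta})^q.\tag{11}
$$

### A.3. Comparison with the expected supremum

**Lemma A.2.** *Let $Z$ be $a$-admissible, and let $B$ range over disjoint blocks in $(a,n]$. Suppose that $u_B$ is $\mathcal F_{B^+}$-measurable, $\mathbb E_{B^-}u_B=0$ and $|u_B|\le U$. Then*
$$
\sum_B\mathbb E(u_B\Delta_B)\le2U\mu+\sigma\sum_B|B|^{1/2}\,\mathbb E\big(\mathbb E_{B^-}u_B^2\big)^{1/2}+C\sum_Be_{|B|}\|u_B\|_{q'} .
$$

**Proof.** We may take $U=1$. We generate $\varepsilon$ and two further sequences $\hat\varepsilon,\check\varepsilon$ in time order. Outside the blocks, all three coincide.

*The coupling.* At the start of a block $B$, condition on the joint history $\mathcal H$ of the three sequences. Let $x$ and $\hat x$ be the pasts of $\varepsilon$ and $\hat\varepsilon$. Put $u(y)=u_B(x,y)$, with positive and negative parts $u^\pm$. The measures $u^+P$ and $u^-P$ have the same mass $\theta\le1/2$. By Kantorovich–Rubinstein duality and Lemma A.1(i), there is a measure $\pi$ on pairs, with these marginals, such that
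$$
\int(d_x+d_{\hat x})\,d\pi=\sup_f\int uf\,dP\le\|u\|_{L^{q'}(P)}\{\rho_B(x)+\rho_B(\hat x)\}=:c_B .
$$
The supremum is over functions that are 1-Lipschitz for $d_x+d_{\hat x}$.

Let $\pi^{\rm rev}$ be $\pi$ with its coordinates exchanged. Let $\pi^0$ be the measure $(1-|u|)P$ placed on the diagonal. Draw $\varepsilon_B=y$ from $P$.

- With probability $u^+(y)$, set $(\hat\varepsilon_B,\check\varepsilon_B)=(y,y')$, where $y'\sim\pi(\cdot|y)$.
- Otherwise, draw $(\hat\varepsilon_B,\check\varepsilon_B)$ from $(\pi^{\rm rev}+\pi^0)/(1-\theta)$, independently of $y$.

The pair has law $\pi+\pi^{\rm rev}+\pi^0$, and both marginals of this law equal $P$. Therefore, given the joint history up to any block boundary, the future of each of the three sequences is i.i.d. with the original law.

*The gain.* Let $v$ be a subgradient of $\Psi$ at $S_n(\varepsilon)$, so that $|v|_1\le1$. Put $\varphi(y)=\mathbb E_zv$ and $h(y)=\mathbb E_zZ$. By convexity and (10),
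$$
h(y)-h(y')\le\varphi(y)^\top\{T(y)-T(y')\}+d_x(y,y').
$$
Let $Q=\int\varphi(y)^\top\{T(y)-T(y')\}\,d\pi$. Integrating against $\pi$ gives
$$
\mathbb E(u_B\Delta_B|\mathcal H)=\int uh\,dP\le Q+c_B .
$$
Put $\tau_B=T(\hat\varepsilon_B)-T(\check\varepsilon_B)$. The two branches of the construction give
$$
\mathbb E(v^\top\tau_B|\mathcal H)=\mathbb E\{\varphi(\varepsilon_B)^\top\tau_B|\mathcal H\}=Q-\bar\varphi^\top\!\int uT\,dP,\qquad\bar\varphi=\frac{\int(1-u^+)\varphi\,dP}{1-\theta}.
$$
Since $|\bar\varphi|_1\le1$, and $v$ is the same for all blocks,
$$
\sum_B\mathbb E(u_B\Delta_B)\le\mathbb E\Big|\sum_B\tau_B\Big|+\sum_B\mathbb E\Big|\int uT\,dP\Big|+\sum_B\mathbb Ec_B.\tag{12}
$$

*The cost.* Change $\check\varepsilon$ into $\hat\varepsilon$ one block at a time, from left to right. When $B$ is changed, the past is $\hat x$. The future is that of $\check\varepsilon$, which is independent of the joint history up to $B^+$. By (10), the resulting change of $S_n$ differs from $\tau_B$, in expected norm, by at most
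$$
\mathbb E\,d_{\hat x}(\hat\varepsilon_B,\check\varepsilon_B)\le2\mathbb Ec_B .
$$
Consequently,
$$
\mathbb E\Big|\sum_B\tau_B\Big|\le\mathbb E|S_n(\hat\varepsilon)-S_n(\check\varepsilon)|+2\sum_B\mathbb Ec_B\le2\mu+2\sum_B\mathbb Ec_B .
$$
Since $\hat x$ has the law of $x$, Hölder's inequality gives $\mathbb Ec_B\le Ce_{|B|}\|u_B\|_{q'}$. Finally, (F3), applied to each coordinate, gives
$$
\Big|\int uT\,dP\Big|\le\sigma|B|^{1/2}\|u\|_{L^2(P)}+Ce_{|B|}\|u\|_{L^{q'}(P)} .
$$
Substituting these bounds in (12) completes the proof. □

### A.4. Variance bounds

**Lemma A.3.** *Let $0\le a<a'\le n$ and $L=a'-a$. If $Z$ is $a$-admissible, then*
$$
\mathbb E(\mathbb E_{a'}Z-\mathbb E_aZ)^2\le C\Sigma,\qquad\Sigma:=L\sigma^2+b\mu+b^2 .
$$

**Proof.** By (F2), the left side is at most $n$, so we may assume that $n$ is large. Put $\Lambda=b/J$, $M=b/J^2$ and $m_0=\lceil J^{2/\delta}\rceil$. Let $m_1$ be the largest number of the form $2^rm_0\le n$ with $\sigma\sqrt{m_1}\le M/8$. It exists because $\sigma\le1$.

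For $m=m_0,2m_0,\dots,m_1$, the *blocks of level $m$* are the nonempty sets $(a+im,a+(i+1)m]\cap(a,a']$. There are at most $J$ levels. Level $m$ has $K_m\le L/m+1\le2n/m$ blocks, and (7) gives
$$
e_m\le M,\qquad K_m^{1/q}e_m\le2M .
$$

At a given level, let $w_B=[\Delta_B]_U\mathbf 1\{|\Delta_B|>\lambda\}$ and $H=\sum_B\mathbb E(w_B\Delta_B)$. Note that $H\ge\sum_B\mathbb Ew_B^2$. Lemma A.2 with $u_B=w_B-\mathbb E_{B^-}w_B$ yields
$$
H\le4U\mu+\sigma\sqrt{LH}+Ce_m\sum_B\|w_B\|_{q'} .\tag{13}
$$

*Step 1: the top level.* Take $m=m_1$, $\lambda=0$ and $U=\Lambda$. The last term of (13) is at most $C(K_me_m^2H)^{1/2}$. If $2m_1>n$, then $K_me_m^2\le Cb^2$. Otherwise, maximality of $m_1$ gives $e_m^2\le M^2\le128\sigma^2m$, and so $K_me_m^2\le128L\sigma^2+b^2$. In both cases,
$$
\sum_{\text{level }m_1}\mathbb E\{|\Delta_B|(|\Delta_B|\wedge\Lambda)\}\le C\Sigma.\tag{14}
$$

*Step 2: the bottom level.* Take $m=m_0$, $\lambda=\Lambda$ and $U=b$. Since $|w_B|\ge\Lambda$ whenever $w_B\ne0$, the last term of (13) is at most
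$$
CM(\Lambda^{q'-2}H)^{1/q'}\le C\Lambda^{2/q}H^{1/q'} .
$$
Thus $H\le C\Sigma$. Moreover,
$$
\Delta_B^2\mathbf 1\{|\Delta_B|>\Lambda\}\le4w_B\Delta_B+4\xi_B^2\mathbf 1\{\xi_B>2b\}+4\zeta_B^2\mathbf 1\{\zeta_B>2b\}.
$$
As $b\ge8m_0$, (11) gives
$$
\sum_{\text{level }m_0}\mathbb E\big(\Delta_B^2\mathbf 1\{|\Delta_B|>\Lambda\}\big)\le C\Sigma.\tag{15}
$$

*Step 3: all levels.* Let $\chi_B=\mathbb E_{B^-}|\Delta_B|$ and $G_m=\sum_{\text{level }m}\mathbb E(\chi_B\mathbf 1\{\chi_B>M\})$. Apply Lemma A.2 with
$$
u_B=\mathbf 1\{\chi_B>M\}\,(\mathrm{sgn}\,\Delta_B-\mathbb E_{B^-}\mathrm{sgn}\,\Delta_B).
$$
Since $\sum_B\mathbb P(\chi_B>M)\le G_m/M$, we get
$$
G_m\le4\mu+\sigma\sqrt m\,G_m/M+CM(G_m/M)^{1/q'} .
$$
Because $\sigma\sqrt m\le M/8$, this implies $G_m\le C(\mu+M)$. Hence
$$
\Lambda\sum_mG_m\le Cb(\mu+M)\le C\Sigma.\tag{16}
$$

*Step 4: stopping.* Fix a top block $I$, and observe $Z_k=\mathbb E_kZ$ at the endpoints of the bottom blocks in $I$. Let $\tau_0=I^-$. Let $\tau_{i+1}$ be the first such point after $\tau_i$ with $|Z_k-Z_{\tau_i}|>2\Lambda$, or $\infty$ if there is none. Let $\nu$ count the finite $\tau_i$ with $i\ge1$.

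The increments between the times $\tau_i\wedge I^+$ are orthogonal. A completed increment has size at most $2\Lambda+|\Delta_B|$, where $B$ is its last bottom block. The uncompleted one has size at most $2\Lambda$. Therefore
$$
\mathbb E\Delta_I^2\le\mathbb E\big(\Delta_I^2\mathbf 1\{|\Delta_I|\le2\Lambda\}\big)+13\Lambda^2\mathbb E\nu+9\sum_{B\subset I,\ \text{level }m_0}\mathbb E\big(\Delta_B^2\mathbf 1\{|\Delta_B|>\Lambda\}\big).\tag{17}
$$
Doob's inequality gives $\Lambda\,\mathbb P(\nu\ge1)\le\mathbb E(|\Delta_I|-\Lambda)_+$.

For $i\ge1$ and $\tau_i<\infty$, binary expansion splits $(\tau_i,I^+]$ into blocks, with at most one from each level. Let $\mathcal B_i$ consist of those with $B^-<\tau_{i+1}$. The event $\{B\in\mathcal B_i\}$ belongs to $\mathcal F_{B^-}$, and each block lies in at most one $\mathcal B_i$. By optional stopping, the increment over $B$ stopped at $\tau_{i+1}$ has conditional $L^1$ norm at most $\chi_B$. Thus
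$$
2\Lambda\,\mathbb P(\tau_{i+1}<\infty)\le\mathbb E\sum_{B\in\mathcal B_i}\chi_B\le JM\,\mathbb P(\tau_i<\infty)+\mathbb E\sum_{B\in\mathcal B_i}\chi_B\mathbf 1\{\chi_B>M\}.
$$
Sum over $i\ge1$ and use $JM=\Lambda$ to obtain
$$
\Lambda\,\mathbb E\nu\le2\,\mathbb E(|\Delta_I|-\Lambda)_++\sum_{B\subset I}\mathbb E(\chi_B\mathbf 1\{\chi_B>M\}).
$$
Insert this in (17) and sum over the top blocks, whose increments are orthogonal. The lemma follows from (14)–(16). □

The next lemma is a form of the classical energy inequality; see [8].

**Lemma A.4.** *Let $v_0,\dots,v_{N-1}\ge0$ be adapted to a filtration, with conditional expectations $\mathbb E_k$. Let $\mathcal C\subset\{0,\dots,N-1\}$ be an adapted random set containing $0$. Let $k^*$ be the first point of $\mathcal C\cup\{N\}$ strictly after $k$. If $\mathbb E_k\sum_{k\le i<k^*}v_i\le\theta$ for all $k$, then*
$$
\mathbb E\Big\{2^{-|\mathcal C|}\exp\Big(\sum_kv_k/(2\theta)\Big)\Big\}\le1 .
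$$

**Proof.** Let $A=\sum_{k\le i<k^*}v_i$. Then
$$
A^r\le r!\sum_{k\le i_1\le\dots\le i_r<k^*}v_{i_1}\cdots v_{i_r}.
$$
For $i\ge k$, the event $\{i<k^*\}$ is known at time $i$, and $i^*=k^*$ on it. Conditioning successively from the last index gives $\mathbb E_kA^r\le r!\,\theta^r$. Hence $\mathbb E_ke^{A/(2\theta)}\le2$. Apply this at the successive points of $\mathcal C$, which are stopping times. □

## Appendix B: Proofs of Main Theorems

**Proof of Theorem 3.1.** Inequality (4) follows from Lemma A.3 and (8).

For (5), put $s=t/b$. By enlarging $C_\eta$, we may assume that $s$ exceeds a large constant depending on $\eta$. If $t\ge4n$, then (5) follows from (9), because $|Z-\mathbb EZ|\le\sum_i|X_i|+n$. So assume $t<4n$, which forces $n$ to be large. Put
$$
N=\lceil q\log s\rceil\le CJ,\qquad\Lambda=t/N^2\ge b,\qquad m=\lceil J^{3/\delta}\rceil .
$$
The *grid* consists of $n$ and the multiples of $m$ in $[0,n]$. Below, $B$ ranges over the blocks between consecutive grid points.

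*Step 1: conditional variances.* For grid points $k<k'$, define
$$
\Gamma_{k,k'}=\sup_{\Phi\in\mathcal L}\Big[\mathbb E_k\big\{\mathbb E_{k'}\Phi(S_n)-\mathbb E_k\Phi(S_n)\big\}^2\Big]^{1/2}.
$$
A near maximizer $\Phi$ is a function of the past at time $k$. So Lemma A.3 gives
$$
\mathbb E\Gamma_{k,k'}\le C\{(k'-k)\sigma^2+b\mu+b^2\}^{1/2}.
$$

Since $\mathcal L$ is invariant under translations, we may replace $S_n$ by $S_n-S_k$ in the definition of $\Gamma_{k,k'}$. Put $G_{j,k}=\sum_{k<i\le n}|X_i-X_{i,\{j\}}|$. Resampling $\varepsilon_j$, $j\le k$, changes $\Gamma_{k,k'}$ by at most $\{\mathbb E(G_{j,k}^2|\mathcal F_k,\varepsilon_j')\}^{1/2}$. Hence, for $j\le a$ and $a\ge0$,
$$
\max_{a\le k<k'}|\mathcal P_j\Gamma_{k,k'}|\le(\mathbb E_jG_{j,a}^2)^{1/2},\qquad\|G_{j,a}\|_q\le\Omega_{a+1-j}-\Omega_{n+1-j}.
$$

For an interval $I$ with right endpoint $a$, let $Y_I=\max_{a\le k<k'}|\sum_{j\in I}\mathcal P_j\Gamma_{k,k'}|$. Apply (F1) in dimension at most $(n+1)^2$, together with (7). This gives $\|Y_I\|_q\le C\sqrt J\,e_{|I|}$ for $I\subset(0,n]$, and $\|Y_{(-\infty,0]}\|_q\le C\sqrt J\,e_n$.

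For a grid point $k<n$, the interval $(0,k]$ is a union of intervals $(i2^rm,(i+1)2^rm]$, with at most one for each $r$. Therefore $Y=\max_{k<k'}|\Gamma_{k,k'}-\mathbb E\Gamma_{k,k'}|$ satisfies
$$
\|Y\|_q\le C\sqrt J\Big\{e_n+\sum_{r:\,2^rm\le n}\Big(\frac n{2^rm}\Big)^{1/q}e_{2^rm}\Big\}\le C\sqrt J\,b\,m^{-\delta}\le\frac{Cb}{N^2}.
$$
It follows that $\mathbb P(Y>\Lambda)\le Cs^{-q}$.

*Step 2: predictable variation.* Divide the blocks into at most $N$ consecutive groups, each of total length at most $3n/N$. For a grid point $k<n$, let $k^*$ be the next group boundary. On $\{Y\le\Lambda\}$,
$$
\Gamma_{k,k^*}^2\le\theta:=C(n\sigma^2/N+b\mu+\Lambda^2)\quad\text{for all }k .
$$
Apply Lemma A.4 on the grid to the variables $\mathbb E_{B^-}\Delta_B^2$, set to zero from the first $k$ with $\Gamma_{k,k^*}^2>\theta$ onwards. With Markov's inequality, this gives
$$
\mathbb P\Big(\sum_B\mathbb E_{B^-}\Delta_B^2>4N\theta\Big)\le2^Ne^{-2N}+\mathbb P(Y>\Lambda)\le Cs^{-q}.\tag{18}
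$$

*Step 3: large increments.* Let $\Delta_B'=[\Delta_B]_{2\Lambda}-\mathbb E_{B^-}[\Delta_B]_{2\Lambda}$. By Lemma A.1(ii),
$$
|\Delta_B-\Delta_B'|\le R_B+\mathbb E_{B^-}R_B,\qquad R_B=(\xi_B-\Lambda)_++(\zeta_B-\Lambda)_+ .
$$
By (11) and Markov's inequality, the terms involving $\zeta_B$ sum to more than $\Lambda$ with probability at most $C(bm^{-\delta}/\Lambda)^q\le Cs^{-q}$.

The $\xi_B$ are independent, and each is independent of $\mathcal F_{B^-}$. By (11):

- the sum of $\mathbb E(\xi_B-\Lambda)_+$ is at most $Cb$;
- two of them exceed $\Lambda$ with probability at most $C(b/\Lambda)^{2q}\le Cs^{-q}$;
- one of them exceeds $t/4$ with probability at most $Cs^{-q}$.

Therefore $\mathbb P(\sum_B|\Delta_B-\Delta_B'|>t/3)\le Cs^{-q}$.

*Step 4: small increments.* We have $|\Delta_B'|\le4\Lambda$ and $\mathbb E_{B^-}\Delta_B'^2\le\mathbb E_{B^-}\Delta_B^2$. Put $t'=\eta\mu+t/3$. Freedman's inequality [7] and (18) give
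$$
\mathbb P\Big(\Big|\sum_B\Delta_B'\Big|>t'\Big)\le2\exp\Big(-\frac{c\,t'^2}{n\sigma^2+Nb\mu+N\Lambda^2+\Lambda t'}\Big)+Cs^{-q}.
$$
Now
$$
\frac{t'^2}{Nb\mu}\ge\frac{\eta s}N,\qquad \frac{t'^2}{N\Lambda^2}\ge \frac{N^3}9,\qquad \frac{t'}\Lamb\ge \frac N{3}\cdot N .
$$
For large $s$, all three exceed any fixed multiple of $N$. So the preceding probability is at most $2\exp\{-t^2/(Cn\sigma^2)\}+Cs^{-q}$.

Finally, (8) gives $\mathbb P(|\mathbb E_0Z-\mathbb EZ|>t/3)\le Cs^{-q}$. Since $Z-\mathbb E_0Z=\sum_B\Delta_B$, inequality (5) follows. □

**Proof of Theorem 3.2.** Let $\varepsilon_i=(\theta_i,\iota_i)$, where $\theta_i$ is a random sign, independent of $\iota_i$, and $\iota_i$ is uniform on $\{1,\dots,n^2\}$. Index the coordinates by the sets $F\subset\{1,\dots,n^2\}$ with $|F|\le2n$. With $L=\lceil n^{2\alpha/(2\alpha+1)}\rceil$, define
$$
X_{iF}=n^{-\alpha}\phi_{iF}\,w_i,\qquad\phi_{iF}=\frac1n\sum_{l=0}^{n-1}\mathbf 1\{\iota_{i-l}\in F\},\qquad w_i=\frac1{\sqrt L}\sum_{l=0}^{L-1}\theta_{i-l}.
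$$

Resampling $\varepsilon_0$ changes $\phi_{iF}$ by at most $n^{-1}\mathbf 1\{i<n\}$, and $w_i$ by at most $2L^{-1/2}\mathbf 1\{i<L\}$. Since $\|w_i\|_q\le\sqrt q$,
$$
\Omega_m\le n^{-\alpha}\big(\sqrt q\,\mathbf 1\{m<n\}+2\sqrt L\,\mathbf 1\{m<L\}\big).
$$
Thus $W\le\sqrt q+2n^{-\alpha}L^{\alpha+1/2}\le C$.

For fixed $F$, we have $\mathbb P(\iota_i\in F)\le2/n$. So $\|\phi_{iF}\|_2\le(2/n)^{1/2}$, and the change of $\phi_{iF}$ has $L^2$ norm at most $2n^{-3/2}$. The same calculation then gives $V\le Cn^{-1/2}$.

Put $Q_k=w_1+\dots+w_k$. Then
$$
S_{nF}=n^{-\alpha-1}\sum_{k=2-n}^n\mathbf 1\{\iota_k\in F\}\sum_{i\in[k,k+n)\cap[1,n]}w_i .
$$
The choice $F=\{\iota_{2-n},\dots,\iota_n\}$ makes $\phi_{iF}=1$ for all $1\le i\le n$. Hence
$$
n^{-\alpha}|Q_n|\le|S_n|\le4n^{-\alpha}\max_{k\le n}|Q_k| .
$$

The process $\sqrt L\,Q_k$ is a sum of $L$ simple random walks. By Doob's inequality, $\mu\le8a_n$, where $a_n=n^{-\alpha}\sqrt{nL}\ge n^{1/2-\gamma}$. Since $L=o(n)$, the variable $Q_n/\sqrt{nL}$ differs from $n^{-1/2}\sum_{i=1}^n\theta_i$ by $o(1)$ in $L^2$. It therefore converges in law to a standard normal variable $G$. The lower limit in the theorem is at least $\mathbb P(|G|>8A+1)>0$. □

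**Proof of Theorem 3.3.** Put $\Lambda=b\ell^{-1/q}$ and $D_{kj}=\mathcal P_kS_{nj}$. Let
$$
D'_{kj}=[D_{kj}]_\Lambda-\mathbb E_{k-1}[D_{kj}]_\Lambda,\qquad M_j=\sum_{k=1}^nD_{kj}',\qquad A_j=\sum_{k=1}^n\mathbb E_{k-1}D_{kj}'^2 .
$$
By (F2) and (8),
$$
\mu\le\mathbb E\max_j|M_j|+2n\Lambda^{1-q}+Cb\sqrt\ell\le\mathbb E\max_j|M_j|+C\ell\Lambda .
$$
For $0<\lambda\le1/(2\Lambda)$, we have $\mathbb E\exp(\pm\lambda M_j-\lambda^2A_j)\le1$. Therefore
$$
\mathbb E\max_j|M_j|\le2\ell/\lambda+\lambda\,\mathbb E\max_jA_j .\tag{19}
$$

Call a dyadic block $B=(i2^r,(i+1)2^r]\subset(0,n]$ *bad* if $\bar\rho_B>\Lambda|B|^{-\delta/2}$. This event belongs to $\mathcal F_{B^-}$. By Markov's inequality and (7), the expected number of bad blocks is at most
$$
C\sum_r(b2^{-r\delta/2}/\Lambda)^q\le C\ell .
$$
Let $\mathcal C$ consist of the left endpoints of the bad blocks and the multiples of $\lceil n/\ell\rceil$ in $[0,n)$. This set is adapted, does not depend on $j$, and satisfies $\mathbb E|\mathcal C|\le C\ell$.

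We check the hypothesis of Lemma A.4 for $v_k=\mathbb E_kD_{k+1,j}'^2$. Fix $k$. Let $k'$ be the next multiple of $\lceil n/\ell\rceil$, or $n$ if that is smaller. First, $v_k\le\Lambda^2$. Next, the interval $(k+1,k']$ has length at most $n/\ell$, and it splits into dyadic blocks with at most two of each length.

If one of these blocks has $B^-<k^*$, then it is not bad. The event $\{B^-<k^*\}$ belongs to $\mathcal F_{B^-}$, and on it Lemma A.1(iii) gives
$$
\mathbb E_{B^-}\sum_{i\in B}v_{i-1}\le2\sigma^2|B|+2\Lambda^2|B|^{-\delta}.
$$
So the hypothesis holds with $\theta=C(n\sigma^2/\ell+\Lambda^2)$.

Sum the conclusion of Lemma A.4 over $j$ and apply Jensen's inequality. This gives
$$
\mathbb E\max_jA_j\le2\theta(\ell+\mathbb E|\mathcal C|)\le C(n\sigma^2+\ell\Lambda^2).
$$
Optimizing $\lambda$ in (19) yields $\mu\le C(\sigma\sqrt{n\ell}+\ell\Lambda)$, which is (6). □

**Proof of Corollary 4.1.** (i) With $\Delta=\beta-\beta^*$, the loss difference for observation $i$ is
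$$
(X_i^\top\Delta)\int_0^1\{r'(X_i^\top(\beta^*+s\Delta))-Y_i\}\,ds .
$$
Take suprema over $|\Delta|_1\le\varrho$. The first factor has $L^{2q}$ norm and dependence adjusted norm at most $\varrho W_X$. For the second factor, both norms are at most $W_Y+M_2(|\beta^*|_1+\varrho)W_X$. Here we use that $r'(X_i^\top\beta^*)-Y_i$ is centered, so that its $L^{2q}$ norm is bounded by its dependence adjusted norm.

By Hölder's inequality, the product has $(q,\alpha)$ norm at most $\varrho W(\varrho)$. Apply Theorem 3.1 and Remark 3.1 to a countable dense set of values of $\beta$.

(ii) The same argument gives $\||U_\cdot|_\infty\|_{q,\alpha}\le W(0)$, and $\mathbb EU_i=0$. Theorem 3.3 gives the bound on $\lambda_0$. Theorem 3.1 gives $\lambda\ge2|\nabla\mathcal R_n(\beta^*)|_\infty$ with probability at least $1-\vartheta$. On this event, convexity and the optimality of $\hat\beta$ give
$$
0\le D_{\mathcal R}\le\lambda(|\beta^*|_1-|\hat\beta|_1)+\tfrac\lambda2|\hat\Delta|_1 .
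$$
The right side is at most $\frac\lambda2(3|\hat\Delta_S|_1-|\hat\Delta_{S^c}|_1)$, and it is also at most $\frac32\lambda|\beta^*|_1$. Both assertions follow. □
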